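# THE VALUE OF OBSERVING RANDOM OVERLOOK PROBABILITIES IN SEQUENTIAL SEARCH

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes. A search of the right box misses it with a random probability, which the searcher observes. The boxes are independent and satisfy Hall's strong monotonicity condition. We find how far any policy can improve on the best sequence of searches fixed in advance. If the overlook probabilities of each box are i.i.d., the expected cost cannot be reduced below the fraction $\frac14[1+(\pi/N)^{2/3}]$ of the cost of that sequence, and this fraction is exact up to $O(1/N)$. If they are sampled from Dirichlet processes whose parameters satisfy $\int(1-t)\lambda_i(dt)\ge\kappa>1$, the best fraction valid for all $N$ is $(\kappa-1)^2/(2\kappa-1)^2$. In the discounted problem with i.i.d. overlook probabilities, the best bound on the ratio of rewards is a constant $K$, $1.47<K\le1.5$, determined by a differential equation. Under monotonicity alone, the best factor is $N$ in both problems.

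**1. Introduction and summary.** An object is in box $i$ with known probability $p_i>0$, $1\le i\le N$. If it is there, the $j$th search of that box misses it with probability $\alpha_{ij}$. The sequences $\{\alpha_{ij}\}_{j\ge1}$ are random, have known laws, and are independent for different boxes. Making a search reveals its overlook probability.

In the problem with cost, a search of box $i$ costs $c_i>0$, and $\varphi$ denotes the least expected cost of finding the object. In the discounted problem, finding it on the last of the searches $i_1,\dots,i_n$ earns $\beta_{i_1}\cdots\beta_{i_{n-1}}$, where $0<\beta_i<1$, and $I$ denotes the greatest expected reward.

For constant overlook probabilities the first problem was treated by Blackwell [4], Black [3] and Kadane [12], and the second by Sweat [13]. Hall [10] introduced the random model and solved both problems under a strong monotonicity condition (S.M.C.). He took up finite horizons and dependent boxes in [11].

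Hall's rules are optimal, so we ask how large an improvement over the earlier rules they can deliver. A searcher may disregard the observed $\alpha_{ij}$ and follow a fixed sequence of boxes until the object turns up. Write $\varphi^0$ and $I^0$ for the best cost and reward attainable in this way. The earlier rules attain them. For instance, in the i.i.d. case one applies Blackwell's or Sweat's rule to the means $E\alpha_{i1}$.

Assuming the S.M.C. and that each box has finite mean detection time, we prove the following.

(i) If the detection rate of each box declines slowly, in a sense measured by a number $\theta\in[0,1)$, then $\varphi\ge[(1-\theta)/(2-\theta)]^2\varphi^0$. The constant is best possible for every $\theta$.

(ii) The i.i.d. case has $\theta=0$. There the infimum of $\varphi/\varphi^0$ for $N$ boxes is $\frac14[1+(\pi/N)^{2/3}]+O(1/N)$, with a nonnegative remainder.

(iii) In the i.i.d. discounted problem, the supremum of $I/I^0$ over all $N$ and all discount factors is the constant $K$ of Section 4.

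(iv) Hall's Dirichlet model with $\int(1-t)\lambda_i(dt)\ge\kappa>1$ has $\theta=1/\kappa$, and (i) is sharp within that model. The bound therefore degenerates at $\kappa=1$, which is also Hall's threshold for the S.M.C.

(v) With no further assumption, the suprema of $\varphi^0/\varphi$ and $I/I^0$ both equal $N$.

Such ratios are now called adaptivity gaps. We know of no earlier determination of them for Hall's model. For stochastic monotone submodular maximization, Asadpour and Nazerzadeh [1] obtained the gap $e/(e-1)\approx1.582$ under a matroid constraint. Bradac, Singla and Zuzic [5] obtained the gap 2 under prefix-closed constraints. Applied at each horizon, the first result bounds $I/I^0$ in the i.i.d. case with a common discount factor. Result (iii) gives the exact, smaller constant and allows unequal factors.

The constant 4 is familiar from min-sum set cover (Feige, Lovász and Tetali [9]). Bansal, Batra, Farhadi and Tetali [2] derive it by rounding a linear program, and theirs is the closest precedent for the case $\theta=0$ of (i). Our contributions for the cost problem are the sharpness within box search, the dependence on $N$, and the exact constants for $\theta>0$, where the observations also teach the searcher about future searches.

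**2. Formulas for the optimal cost and reward.** For $j\ge0$ put

$$Q_{ij}=\prod_{m=1}^j\alpha_{im},\qquad \rho_{ij}=Q_{ij}[1-E(\alpha_{i,j+1}\mid\alpha_{i1},\dots,\alpha_{ij})],$$

$$G_{ij}=EQ_{ij},\qquad f_{ij}=E\rho_{ij}=G_{ij}-G_{i,j+1}.$$

The S.M.C. says that $\rho_{ij}$ is a.s. nonincreasing in $j$. *Throughout the paper every box satisfies the S.M.C. and $\sum_jG_{ij}<\infty$.* Thus $\sum_jf_{ij}=1$ and $\rho_{ij}\to0$ a.s.

We use Hall's two optimality theorems [10, Theorem 3 of Sections 3 and 4]. Suppose box $i$ has been searched $m(i)$ times. In the problem with cost it is optimal to search next a box maximizing $p_i\rho_{i,m(i)}/c_i$. In the discounted problem the same holds with $1-\beta_i$ in place of $c_i$.

For $x,y>0$ define

$$n_i(y)=\#\{j\ge0:p_i\rho_{ij}>y\},\qquad n_i^0(y)=\#\{j\ge0:p_if_{ij}>y\},$$

$$U_i(x)=c_iEn_i(c_ix),\qquad V_i(x)=c_in_i^0(c_ix).$$

Let $U=\sum U_i$, $V=\sum V_i$, $C=\sum p_ic_i$ and $S_i=p_ic_i\sum_jG_{ij}$. Unmarked norms and inner products are those of $L^2$ for Lebesgue measure. The following lemma integrates over the level of an index, a device known from bandit theory (cf. Whittle [14]).

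LEMMA 1. *We have $p_ic_i+\|V_i\|^2=2S_i$, and*

$$2\varphi^0=C+\|V\|^2,\qquad 2\varphi=C+\sum_i\|V_i\|^2+\sum_{i\ne l}\langle U_i,U_l\rangle\ \ge\ C+\|U\|^2. \tag{1}$$

*Moreover,*

$$I=\int_0^\infty\Big[1-\prod_iE\beta_i^{\,n_i((1-\beta_i)x)}\Big]dx, \tag{2}$$

*and $I^0$ is given by the same formula with $n_i^0$ in place of $n_i$.*

PROOF. Run Hall's rule for the cost problem as though every search failed. Let $i_n$ be the box chosen at stage $n$, let $\gamma_n$ be the ratio maximized there, and put $t_n=c_{i_1}+\dots+c_{i_n}$. By the S.M.C., $\gamma_n$ is nonincreasing, and the stages with $\gamma_n>x$ are the first $n_i(c_ix)$ searches of each box $i$.

If stage $n$ is search $j+1$ of box $i$, the probability of detection at that stage, given all the $\alpha$'s, is $p_iQ_{ij}(1-\alpha_{i,j+1})$. By independence of the boxes, its conditional expectation given the first $n-1$ observations is $c_{i_n}\gamma_n$. These quantities have total expectation 1, so the object is found a.s. and $\varphi=E\sum_n\gamma_nc_{i_n}t_n$. Since $2c_{i_n}t_n=c_{i_n}^2+t_n^2-t_{n-1}^2$,

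$$2\varphi=C+E\int_0^\infty\Big(\sum_ic_in_i(c_ix)\Big)^2dx .$$

Jensen's inequality gives $2\varphi\ge C+\|U\|^2$. On expanding the square, the cross terms are $\langle U_i,U_l\rangle$, and the $i$th diagonal term is

$$p_ic_i\sum_j(2j+1)E\rho_{ij}=\|V_i\|^2=2S_i-p_ic_i .$$

In the discounted problem the same reasoning gives $I=E\sum_n\gamma_n(B_{n-1}-B_n)$, where $B_n=\beta_{i_1}\cdots\beta_{i_n}$. Writing $\gamma_n=\int_0^\infty1_{\{x<\gamma_n\}}dx$ and telescoping gives (2).

The cost and reward of a fixed sequence depend on the laws only through the $G_{ij}$. Hence $\varphi^0$ and $I^0$ are the optimal values for the constant overlook probabilities $G_{ij}/G_{i,j-1}$, with $0/0=0$. That model has $\rho_{ij}=f_{ij}$ and satisfies the S.M.C., so the formulas just proved apply to it. □

For nonnegative nonincreasing functions on $(0,\infty)$, write $A\preceq B$ if $\int_0^xA\le\int_0^xB$ for every $x$. Every nonincreasing $h\ge0$ is a.e. a mixture of indicators of intervals $(0,x)$. Hence $A\preceq B$ implies $\langle A,h\rangle\le\langle B,h\rangle$, and in particular $\|A\|^2\le\langle A,B\rangle\le\|B\|^2$. With $y=c_ix/p_i$, the definitions give

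$$\int_0^xU_i=p_i\sum_jE\min(\rho_{ij},y),\qquad \int_0^xV_i=p_i\sum_j\min(f_{ij},y). \tag{3}$$

**3. Lower bounds for the search problem with cost.** We omit the subscript $i$ when only one box is involved.

DEFINITION 1. Let $0\le\theta<1$. A box satisfies the *slow decline condition* S.D.C.$(\theta)$ if there are constants $k_0\ge k_1\ge\cdots>0$ such that, for all $j\ge0$,

$$\rho_j\le k_j\ \text{ a.s.},\qquad f_j\ge k_jG_j,\qquad \frac1{k_{j+1}}-\frac1{k_j}\le\theta .$$

An i.i.d. sequence satisfies S.D.C.$(0)$ with $k_j=1-E\alpha_1$. Section 5 verifies the condition for Hall's gamma and Dirichlet models. A similar bound on the slope of a reciprocal hazard rate defines the strongly regular distributions of Cole and Roughgarden [8].

THEOREM 1. *If every box satisfies* S.D.C.$(\theta)$, *then*

$$\varphi\ \ge\ \Big(\frac{1-\theta}{2-\theta}\Big)^2\varphi^0 .$$

*For each $\theta\in[0,1)$, no larger constant is valid for all $N$.*

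We first compare each box with a model in continuous time. Let $\Lambda$ be exponential with mean 1.

LEMMA 1. *Under* S.D.C.$(\theta)$ *there is a Lipschitz function $\mu$ on $[0,\infty)$, with $\mu(0)=-\log k_0$ and $0\le\mu'\le\theta$ a.e., such that for every $y>0$*

$$\sum_jE\min(\rho_j,y)\ge E\min(1,ye^{\mu(\Lambda)}), \tag{1}$$

$$\sum_j\min(f_j,y)\le E\min(1,ye^{\Lambda+\mu(\Lambda)}). \tag{2}$$

PROOF. We have $k_0\le f_0\le1$. If $k_0=1$, then $\rho_0=1$, the other $\rho_j$ vanish, and $\mu=0$ works. So assume $k_0<1$, and put

$$\mu_j=-\log k_j,\qquad \ell_j=-\log(1-k_j),\qquad z_j=-\log G_j\in[0,\infty].$$

Call $[z_j,z_{j+1})$ block $j$. The blocks partition $[0,\infty)$, and $\Lambda$ falls in block $j$ with probability $f_j$. If block $j$ is nonempty, its length is at least $\ell_j$. Since $k_j/k_{j-1}\ge1-\theta k_j\ge(1-k_j)^\theta$, we have $0\le\mu_j-\mu_{j-1}\le\theta\ell_j$.

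Set $\mu=\mu_0$ on block 0, and $\mu(z_j+u)=\min(\mu_j,\mu_{j-1}+\theta u)$ on block $j\ge1$. This function is continuous and has the required slopes. On block $j$ it satisfies $\mu\le\mu_j$, and

$$\mu(z_j+u)\ge\mu_j-(\ell_j-u),\qquad 0\le u\le\ell_j. \tag{3}$$

Because $\rho_j\le k_j$, we have $E\min(\rho_j,y)\ge f_j\min(1,ye^{\mu_j})$. Summing over $j$ proves (1).

For (2), let $t(z)=\int_0^ze^\mu$. The right side of (2) is $\int_0^\infty\min(e^{-z},ye^{\mu(z)})\,dz$. By monotonicity of the two functions, it equals $yt(z)+e^{-z}$ for some $z\ge0$. Suppose this $z=z_j+u$ lies in block $j$, and put

$$\bar u=\min(u,\ell_j),\qquad s=(1-e^{-\bar u})/k_j\in[0,1].$$

The left side of (2) is at most $ym+G_m$ for every integer $m\ge0$. It is therefore at most

$$y(j+s)+(1-s)G_j+sG_{j+1}.$$

If $u\le\ell_j$, the last two terms add up to $G_j-sf_j\le G_j(1-sk_j)=e^{-z}$. If $u>\ell_j$, they add up to $G_{j+1}\le e^{-z}$.

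It remains to show that $t(z)\ge j+s$. For $j=0$ we have $t(z)=u/k_0\ge s$. Let $j\ge1$. Block 0 contributes at least $\ell_0/k_0\ge\ell_j/k_j$ to $t(z)$. By (3), each of the blocks $1,\dots,j-1$ contributes at least 1, and block $j$ contributes at least $(e^{\bar u-\ell_j}-e^{-\ell_j})/k_j$. Consequently

$$k_j[t(z)-j-s]\ \ge\ \ell_j+e^{\bar u-\ell_j}+e^{-\bar u}-2\ \ge\ 0,$$

where the last step uses $e^x\ge1+x$ twice. □

PROOF OF THEOREM 1. Let $\mu^{(i)}$ be the function of Lemma 1 for box $i$. Take $J$ independent of $\Lambda$ with $P(J=i)=p_i$, and put

$$\xi=\log(c_J/p_J)+\mu^{(J)}(\Lambda),\qquad \eta=\xi+\Lambda .$$

For a real random variable $\zeta$, the function $H_\zeta(x)=E[e^\zeta;\,e^\zeta<1/x]$ is nonincreasing. If $\zeta'$ is an independent copy of $\zeta$, Fubini's theorem gives

$$\int_0^xH_\zeta=E\min(1,xe^\zeta),\qquad \|H_\zeta\|^2=E\min(e^\zeta,e^{\zeta'})=\int_{\mathbb R}P(\zeta>y)^2e^y\,dy .$$

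By Lemma 1 and formula (3) of Section 2, $H_\xi\preceq U$ and $V\preceq H_\eta$. Write $a(y)=P(\eta>y)$ and $b(y)=P(\xi>y)$, and let $\|\cdot\|_*$ be the norm of $L^2(\mathbb R,e^ydy)$. Then

$$\|V\|\le\|a\|_*,\qquad \|b\|_*\le\|U\|. \tag{4}$$

Put $d=a-b\ge0$ and

$$D(y)=\int_y^\infty d=E[(\eta-y)_+-(\xi-y)_+].$$

Given $J$, the expression in brackets is a Lipschitz function $F(\Lambda)$ with $F(0)=0$. For such a function $EF(\Lambda)=EF'(\Lambda)$. Hence

$$D(y)=a(y)+E[(\mu^{(J)})'(\Lambda);\ \xi\le y<\eta],$$

and so

$$0\le D-d\le b+\theta d. \tag{5}$$

We have $D\le E\Lambda=1$. Also $\eta\le\text{const}+(1+\theta)\Lambda$, so $a$, $b$, $d$ and $D$ are $O(e^{-y/(1+\theta)})$ as $y\to\infty$. Since $\theta<1$, their norms are finite and $e^yD^2$ vanishes at $\pm\infty$. Integrating the identity

$$(e^yD^2)'=e^y[(D-d)^2-d^2]$$

gives $\|d\|_*=\|D-d\|_*$. (This is the classical isometry of Hardy's operator minus the identity; see Brown, Halmos and Shields [6].) Now (5) yields $\|d\|_*\le\|b\|_*+\theta\|d\|_*$, whence

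$$\|a\|_*\le\|b\|_*+\|d\|_*\le\frac{2-\theta}{1-\theta}\,\|b\|_* .$$

Together with (4) and formula (1) of Section 2, this proves the inequality. Sharpness follows from Theorem 2 below when $\theta=0$, and from Theorem 1 of Section 5 when $\theta>0$. □

In the i.i.d. case the effect of the number of boxes can also be found.

THEOREM 2. *Let $R_N$ be the infimum of $\varphi/\varphi^0$ over problems with $N$ boxes in which the overlook probabilities of each box are i.i.d. Then*

$$\tfrac14[1+(\pi/N)^{2/3}]\ \le\ R_N\ \le\ \tfrac14[1+(\pi/N)^{2/3}]+O(1/N).$$

*The infimum is unchanged if the costs must be equal and the $\alpha_{ij}$ must lie in $\{0,1\}$.*

PROOF. Put $q_i=1-E\alpha_{i1}$, $w_i=c_i/q_i$ and $a_i=p_i/w_i$. Define

$$W_i=w_i1_{(0,a_i)},\qquad T_i(x)=w_i\log_+(a_i/x),\qquad W=\sum W_i,\qquad T=\sum T_i. \tag{6}$$

Then $S_i=a_iw_i^2=\|W_i\|^2=\frac12\|T_i\|^2$. Lemma 1 with $\mu\equiv-\log q_i$, and formula (3) of Section 2, give

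$$W_i\preceq U_i,\qquad V_i\preceq T_i. \tag{7}$$

Applying (7) to the cross terms in formula (1) of Section 2, we get

$$2\varphi\ge\|W\|^2+\sum a_iw_i^2,\qquad 2\varphi^0\le\|T\|^2. \tag{8}$$

Conversely, take any positive $a_i,w_i$ with $\sum a_iw_i=1$. Set $p_i=a_iw_i$, $c_i=\varepsilon$ and $q_i=\varepsilon/w_i$, with $\{0,1\}$-valued overlook probabilities. Then $U_i=W_i$, so the first inequality in (8) is an equality. Also $V_i\ge T_iq_i/(-\log(1-q_i))$, so the second becomes an equality as $\varepsilon\to0$. Therefore

$$R_N=\inf\frac{\|W\|^2+\sum a_iw_i^2}{\|T\|^2},$$

where by homogeneity the $a_i$ and $w_i$ range over all positive numbers.

Let $u_i=\log a_i$, $b_i=w_i\sqrt{a_i}$ and $h(z)=z_+e^{-z/2}$, so that $\int h=4$. Put

$$g(u)=e^{u/2}T(e^u)=\sum b_ih(u_i-u).$$

Then $e^{u/2}W(e^u)=g/2-g'$ a.e. Hence $\|T\|^2=\|g\|^2$ and $\|W\|^2=\frac14\|g\|^2+\|g'\|^2$, and

$$R_N=\frac14+\inf\frac{\|g'\|^2+\sum b_i^2}{\|g\|^2}. \tag{9}$$

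The sharp Nash inequality on the line (see Carlen and Loss [7]) states that

$$\|g\|^6\le\frac{27}{16\pi^2}\,\|g'\|^2\|g\|_1^4$$

for $g\in L^1$ with $g'\in L^2$, with equality for $(1+\cos u)1_{\{|u|\le\pi\}}$. Here $\sum b_i^2\ge(\sum b_i)^2/N=\|g\|_1^2/(16N)$. By the inequality of the arithmetic and geometric means,

$$\|g'\|^2+\sum b_i^2\ \ge\ 3\Big(\frac{\|g'\|^2\|g\|_1^4}{(32N)^2}\Big)^{1/3}\ \ge\ \frac14\Big(\frac\pi N\Big)^{2/3}\|g\|^2 .$$

This proves the lower bound.

For the upper bound let $L=(8\pi^2N)^{1/3}$, and let $\psi$ be the probability density $(1+\cos(\pi u/L))/(2L)$ on $[-L,L]$. It has $\|\psi\|^2=3/(4L)$ and $\|\psi'\|^2=\pi^2/(4L^3)$. Take $b_i=1/N$, and let $u_i$ be the quantile of $\psi$ of order $(i-\frac12)/N$.

The empirical distribution function of the $u_i$ differs from that of $\psi$ by at most $1/N$, and only on $[-L,L]$. The difference thus has norm $O(N^{-5/6})$. Let $g_0(u)=\int h(z)\psi(u+z)\,dz$. Since $h'$ is integrable and of bounded variation, integration by parts and Minkowski's inequality give

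$$\|g-g_0\|+\|g'-g_0'\|=O(N^{-5/6}).$$

Minkowski's inequality also gives $\|g_0'\|\le4\|\psi'\|$ and $\|g_0-4\psi\|\le16\|\psi'\|$. It follows that

$$\|g\|^2=\frac{12}L\,[1+O(N^{-1/3})],\qquad \|g'\|^2\le\frac1{2N}\,[1+O(N^{-1/3})].$$

As $\sum b_i^2=1/N$, the quotient in (9) is at most $L/(8N)+O(1/N)$, and $L/(8N)=\frac14(\pi/N)^{2/3}$. □

**4. The bound for discounted reward.** We begin by defining the constant. Write $r(s)=1-1/s$.

LEMMA 1. *The equation*

$$v'=1-r/v \tag{1}$$

*has exactly one solution on $(1,\infty)$ with $r\le v\le1$. There is exactly one $K>1$ with $v(K)=K-1$, and $1.47<K\le1.5$.*

PROOF. A solution has $v'=1/s>0$ where $v=1$, and $(v-r)'=-1/s^2<0$ where $v=r$. So it cannot leave the strip $r\le v\le1$ as $s$ decreases. The solutions through the points $(n,1)$ therefore extend to $(1,n]$. They decrease with $n$, and their limit is a solution in the strip.

Suppose that $y$ and $z$ map $[s_0,\infty)$ into $(0,1]$, where $s_0>1$, and that $y(1-y')\le r\le z(1-z')$. Then $y\le z$. Indeed, wherever $y>z$ we have $(y-z)'\ge r(s_0)(y-z)$, which would make $y-z$ unbounded. This comparison proves uniqueness.

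Now take $z=1-3/(4s)$ and $y=(s^2+2s-2)/(s^2+3s)$. We compute

$$z(1-z')-r=\frac{(s-3/2)^2}{4s^3},\qquad y(1-y')-r=-\frac{3s^2+4s-12}{s^3(s+3)^3}.$$

Thus $y\le v\le z$ on $[1.47,\infty)$. In particular $v(1.47)>0.47$ and $v(1.5)\le0.5$. The function $\omega(s)=s-1-v(s)$ has derivative $r/v>0$, so it has a single zero $K$, and $K\in(1.47,1.5]$. □

Numerical integration of (1) gives $K\approx1.484$. No proof below uses this value.

LEMMA 2. *Let $W\ge0$ be finite and nonincreasing on $(0,\infty)$ and vanish for large $x$. Put $T(x)=\int_x^\infty W(y)\,dy/y$. Then*

$$\int_0^\infty(1-e^{-W})\,dx\ \le\ K\int_0^\infty(1-e^{-T})\,dx. \tag{2}$$

*Equality holds for a continuous function $W^*$ that decreases strictly from $\infty$ to $0$ on $(0,1]$ and vanishes on $[1,\infty)$.*

PROOF. For $s\ge K$ put $t(s)=\omega(s)-\log(s/K)$. Then $t'=\omega/(sv)$, and $t$ is an increasing bijection from $[K,\infty)$ onto $[0,\infty)$. Define $\Phi$ by

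$$\Phi(t(s))=K-1-v(s)e^{-\omega(s)}.$$

It is bounded, and $\Phi(0)=0$. The right side has derivative $e^{-\omega}(r-v')=e^{-\omega}t'$, so $\Phi'(t(s))=e^{-\omega(s)}$.

Given $x$, choose $s$ with $T(x)=t(s)$. Using $xT'=-W$ and $Ke^{-t(s)}=se^{-\omega(s)}$, we obtain, for a.e. $x$,

$$K(1-e^{-T})-(1-e^{-W})-(x\Phi(T))'=e^{-W}-e^{-\omega(s)}[1+\omega(s)-W].$$

The right side is nonnegative by convexity, and it is zero when $W(x)=\omega(s)$. Since $x\Phi(T(x))$ vanishes at both ends of $(0,\infty)$, integration proves (2).

Next let $x(s)=\exp[-\int_K^sd\sigma/(\sigma v(\sigma))]$, which decreases from 1 to 0 because $v\le1$. Define $W^*(x(s))=\omega(s)$. The corresponding function $T^*$ satisfies $\frac d{ds}T^*(x(s))=\omega/(sv)$, so $T^*(x(s))=t(s)$. Hence equality holds in (2). □

THEOREM 1. *If the overlook probabilities of each box are i.i.d., then $I\le KI^0$ for all discount factors. No smaller constant is valid for all $N$, even if the boxes share one discount factor and one $\{0,1\}$-valued overlook law.*

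PROOF. Put $q_i=1-E\alpha_{i1}$. We first reduce to the $\{0,1\}$-valued case. Take independent pairs $(\alpha_{ij},Z_{ij})$ with $Z_{ij}\in\{0,1\}$ and $P(Z_{ij}=1\mid\alpha_{ij})=\alpha_{ij}$. We may realize $\alpha_{ij}$ as a function of $Z_{ij}$ and an auxiliary uniform variable independent of the $Z$'s.

A searcher whose overlook probabilities are the $Z_{ij}$ can then simulate any policy for the original problem. Conditioning on all the $\alpha$'s shows that the expected reward is the same. Conditioning on the auxiliary variables shows that it is at most the optimal reward for the $Z$'s. Since $I^0$ is the same in both problems, we may assume that $\alpha_{ij}\in\{0,1\}$.

Now put

$$a_i=\frac{p_iq_i}{1-\beta_i},\qquad \tau_i=-\log\beta_i,\qquad w_i=\log\Big(1+\frac{e^{\tau_i}-1}{q_i}\Big),$$

and define $W$ and $T$ from these numbers by formula (6) of Section 3. They are related as in Lemma 2. For $x\ge a_i$ the count $n_i((1-\beta_i)x)$ is zero. For $x<a_i$ it is geometric on $\{1,2,\dots\}$ with parameter $q_i$, and its generating function at $\beta_i$ equals $e^{-w_i}$. By Lemma 1 of Section 2,

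$$I=\int_0^\infty(1-e^{-W})\,dx,\qquad I^0=\int_0^\infty(1-e^{-T^0})\,dx, \tag{3}$$

where $T^0=\sum\tau_i\nu_i$ and $\nu_i(x)=\#\{j\ge0:a_i(1-q_i)^j>x\}$.

Formula (7) of Section 3, with $c_i=1-\beta_i$, gives $\nu_i\preceq q_i^{-1}\log_+(a_i/x)$. Both functions have total integral $a_i/q_i$, so the inequality is reversed for integrals over $(x,\infty)$. Bernoulli's inequality gives $\tau_i/q_i\ge w_i$. Hence

$$\int_x^\infty(T-T^0)\le0\qquad\text{for all }x\ge0 .$$

The function $e^{-T^0}$ is nonnegative, bounded and nondecreasing, so it is a.e. a mixture of indicators of intervals $(x,\infty)$. By concavity,

$$\int(1-e^{-T})-\int(1-e^{-T^0})\le\int e^{-T^0}(T-T^0)\le0 .$$

With (2) and (3) this proves $I\le KI^0$.

For sharpness fix $\delta>0$, let $N=\lceil\delta^{-2}\rceil$, and choose $a_i\in(0,1)$ with $W^*(a_i)=i\delta$. Take $p_i$ proportional to $a_i$. Give every box the same discount factor $\beta=e^{-\tau}$ close to 1, and $\{0,1\}$-valued overlook probabilities with $q=(e^\tau-1)/(e^\delta-1)$. Then $w_i=\delta$. After a rescaling of $x$, which does not affect $I/I^0$, formula (3) applies with the chosen $a_i$. We have

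$$W=W_\delta:=\delta\sum_i1_{(0,a_i)}\le W^*,\qquad T^0\le N\tau1_{(0,1)}+\frac{\tau}{q\delta}\,T^* .$$

Letting $\tau\to0$ gives

$$\liminf_{\tau\to0}\frac I{I^0}\ \ge\ \frac{\int_0^1(1-e^{-W_\delta})\,dx}{\int_0^1\big(1-\exp[-\delta^{-1}(e^\delta-1)T^*]\big)\,dx}.$$

As $\delta\to0$, $W_\delta\to W^*$ pointwise. By bounded convergence and Lemma 2, the right side tends to $K$. □

**5. Applications and examples.** We apply Theorem 1 of Section 3 to two adaptive models from [10], and then show what remains under the S.M.C. alone.

(a) *Dirichlet process priors.* Let the overlook probabilities of box $i$ be a sample from a Dirichlet process with parameter $\lambda_i$, a finite measure on $[0,1]$. Put $\kappa_i=\int(1-t)\lambda_i(dt)$. Hall [10, Section 5, Theorem 2] shows that $\kappa_i\ge1$ is sufficient for the S.M.C., and necessary when 1 is in the support of $\lambda_i$.

THEOREM 1. *If $\kappa_i\ge\kappa>1$ for every $i$, then*

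$$\varphi\ \ge\ \Big(\frac{\kappa-1}{2\kappa-1}\Big)^2\varphi^0 .$$

*No larger constant is valid for all $N$, even with unit costs and a common parameter concentrated on $\{0,1\}$.*

The examples come from the following lemma.

LEMMA 1. *Fix an overlook law with $\sum_j\sqrt{f_j}<\infty$. Among problems in which every box has this law and unit cost,*

$$\sup_{N,\,p}\ \frac{\varphi^0}\varphi\ \ge\ \bigg(\frac{\sum_j\sqrt{f_j}}{\sum_jE\sqrt{\rho_j}}\bigg)^2 .$$

PROOF. Replace each box of a given problem by $m$ independent copies, each with prior probability $p_i/m$. This multiplies $\|U\|^2$ and $\|V\|^2$ by $m$. It leaves $C$, $\sum\|U_i\|^2$ and $\sum\|V_i\|^2$ unchanged. By formula (1) of Section 2, the supremum is therefore at least $\|V\|^2/\|U\|^2$ for every prior.

Put

$$h(u)=e^{u/2}E\#\{j:\rho_j>e^u\},\qquad h^0(u)=e^{u/2}\#\{j:f_j>e^u\}.$$

Both have squared norm at most $\sum(2j+1)f_j<\infty$. Their integrals are $2\sum E\sqrt{\rho_j}$ and $2\sum\sqrt{f_j}$. Thus $A(u)=\int h(z)h(z+u)\,dz$ is bounded and continuous, with $\int A=(\int h)^2$. The same holds for the function $A^0$ formed from $h^0$. A change of variable gives

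$$\|U\|^2=\sum_{i,l}\sqrt{p_ip_l}\;A(\log p_i-\log p_l),$$

and likewise for $\|V\|^2$ with $A^0$.

Place $u_1,\dots,u_N$ at equally spaced quantiles of the density proportional to $e^{-u/2}$ on $[0,L]$, and take $p_i$ proportional to $e^{u_i}$. As $N\to\infty$, the normalized measure with masses $\sqrt{p_i}$ at the $u_i$ converges weakly to the uniform law on $[0,L]$. Hence

$$\frac{\|V\|^2}{\|U\|^2}\to\frac{\int_0^L\!\int_0^LA^0(u-z)\,du\,dz}{\int_0^L\!\int_0^LA(u-z)\,du\,dz}.$$

As $L\to\infty$ this tends to $\int A^0/\int A$, which is the stated bound. □

PROOF OF THEOREM 1. Consider box $i$. Let $M=\lambda_i([0,1])$, $Y_j=\sum_{m\le j}(1-\alpha_m)$ and $k_j=\kappa_i/(M+j)$. The formula for the posterior mean gives

$$\rho_j=k_jQ_j(1+Y_j/\kappa_i).$$

Since $Q_j\le e^{-Y_j}$ and $\kappa_i\ge1$, we have $k_jQ_j\le\rho_j\le k_j$. Thus S.D.C.$(1/\kappa)$ holds. Moreover

$$G_j\le\prod_{m<j}(1-k_m)\le(1+j/M)^{-\kappa}, \tag{1}$$

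so $\sum G_j<\infty$. The inequality now follows from Theorem 1 of Section 3.

For sharpness let every $\lambda_i$ have mass $\kappa$ at 0 and mass $M-\kappa$ at 1. Then $Q_j\in\{0,1\}$ and $\rho_j=k_jQ_j$, and the first inequality in (1) is an equality. As $M\to\infty$, $G_{\lfloor Mt\rfloor}\to(1+t)^{-\kappa}$. By (1) and dominated convergence,

$$\frac{\sum\sqrt{f_j}}{\sum E\sqrt{\rho_j}}=\frac{\sum\sqrt{k_jG_j}}{\sum G_j\sqrt{k_j}}\ \to\ \frac{\int_0^\infty(1+t)^{-(\kappa+1)/2}dt}{\int_0^\infty(1+t)^{-\kappa-1/2}dt}=\frac{2\kappa-1}{\kappa-1}.$$

Lemma 1 completes the proof. □

(b) *Gamma priors.* In [10, Section 5(b)] the $\alpha_j$ are conditionally i.i.d. with density $\vartheta\alpha^{\vartheta-1}$, where $\vartheta$ has a gamma prior with shape $a$ and rate $b$. Hall verifies the S.M.C. for $b\ge1$, and $\sum G_j=1+E\vartheta<\infty$. We show that S.D.C.$(1/b)$ holds when $b>1$.

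Let $X_j$ be gamma with shape $a+j$ and rate 1, and set $k_j=E[b/(b+X_j)]$. These numbers decrease in $j$. When $Q_j=e^{-z}$,

$$\rho_j=e^{-z}\,E\frac{b+z}{b+z+X_j},$$

so $k_jQ_j\le\rho_j\le e^{-z}(1+z/b)k_j\le k_j$.

Next, $k_j=b\int_0^\infty e^{-bt}(1+t)^{-a-j}dt$. With $F(s)=\exp[-b(e^s-1)-(a+j)s]$, this gives $k_j=b\int_0^\infty e^sF(s)\,ds$ and $k_{j+1}=b\int_0^\infty F(s)\,ds$. Since $F(s)F(s')\ge F(s+s')$,

$$k_jk_{j+1}\ge b^2\int_0^\infty(e^u-1)F(u)\,du=b(k_j-k_{j+1}).$$

This is the remaining requirement. Hence $\varphi\ge[(b-1)/(2b-1)]^2\varphi^0$ whenever every prior has rate at least $b>1$. We do not claim that this is sharp within the gamma family.

(c) *Monotonicity alone.* Neither ratio can be bounded independently of $N$ under Hall's hypothesis by itself.

THEOREM 2. *Over all problems with $N$ boxes satisfying the assumptions of Section 2,*

$$\sup\varphi^0/\varphi=\sup I/I^0=N .$$

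PROOF. Since $\|V\|^2\le N\sum\|V_i\|^2$, formula (1) of Section 2 gives $\varphi^0\le N\varphi$.

For the converse take $p_i=1/N$, $c_i=1$, and Dirichlet parameters with mass $\kappa\in(1,2)$ at 0 and mass 1 at 1. As $\kappa\downarrow1$, $G_j$ increases to $1/(j+1)$, so $\sum_i\|V_i\|^2=2\sum_jG_j-1\to\infty$. Meanwhile

$$\langle U_i,U_l\rangle=\frac1N\sum_{j,m}G_jG_m\min(k_j,k_m)\le\frac1N\Big(\sum_jG_j\sqrt{k_j}\Big)^2$$

stays bounded, because $k_j\le2/(j+1)$. The $V_i$ are all equal, so $\|V\|^2=N\sum\|V_i\|^2$. Thus $\varphi^0/\varphi\to N$.

In the discounted problem, any policy earns at most $p_i\sum_j\beta_i^jf_{ij}$ from box $i$. The fixed sequence $i,i,\dots$ earns exactly this amount, so $I\le NI^0$.

For the converse take $p_i=1/N$ and $\beta_i=\beta$, and let each box independently be *good* with probability $\varepsilon$. Fix $0<\delta<1-\varepsilon$. A good box has $\alpha_1=1$, and $\alpha_j=1-\delta$ for $j\ge2$. Any other box has $\alpha_1=1-\delta/(1-\varepsilon)$, and $\alpha_j=1-\delta^2$ for $j\ge2$. Then $\rho_0=\delta$, the assumptions of Section 2 hold, and $f_j\le\delta(\varepsilon+\delta)$ for $j\ge1$. Hence

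$$I^0\le\frac\delta N\Big(N+\frac{\varepsilon+\delta}{1-\beta}\Big).$$

A searcher who tries every box once, and then stays with a good box if there is one, earns at least

$$\frac\delta N\cdot\frac{[1-(1-\varepsilon)^N]\,\beta^N}{1-\beta(1-\delta)}.$$

Let $\delta\to0$, then $\beta\to1$, and then $\varepsilon\to0$. The ratio of the second bound to the first tends to $N$. □
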